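# IMPORTANCE SAMPLING FOR NORMAL TAIL PROBABILITIES OF CONVEX SETS: THE MINIMAX ORDER OF THE NUMBER OF MEMBERSHIP TESTS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many small error probabilities have the form

$$\theta=\int_A\phi_p(x)\,dx, \tag{1}$$

where $\phi_p$ is the standard normal density on $R^p$ and $A$ is a closed convex set whose nearest point $a$ to the origin has large length $r$. Iyengar [10] sought sampling densities for which the coefficient of variation stays bounded, or tends to zero, as $r$ grows. He proposed a density that is exponential along $a$ and normal across it, and derived from it an upper bound for the Mills' ratio $\theta/\phi_p(a)$. He asserted that the coefficient of variation vanishes when $A-a$ is a cone or is invariant under stretching along $a$. The assertion about cones needs correction, as we show in Section 4.

Later estimators use more of the shape of $A$. Bounded relative error is obtained in [1],[17],[22] from a description of the region or of its boundary near $a$. Vanishing relative error is obtained for nondegenerate orthants in [5] and, after a truncation, for smooth boundaries with known curvature in [15].

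In this paper $A$ is an arbitrary convex set. We are given $a$ and a small ball inside $A$, of radius $\eta/r$ and centered within $1/r$ of $a$. Everything else must be learned by testing whether chosen points belong to $A$. We show that, for each fixed $p\ge2$ and for $\varepsilon$ below an absolute constant, the worst-case expected number of tests needed for relative error $\varepsilon$ has exact order

$$L+\varepsilon^{-\beta_p},\qquad \beta_p=\frac{2(p-1)}{p+3},\qquad 
L=\begin{cases}\log(r/\eta),&p\ge3,\\ \log(1/\eta)+\log\log r,&p=2.\end{cases} \tag{2}$$

An unbiased estimator attains this order, and the constants in both bounds are polynomial in $p$. For $p\ge3$ and $r/\eta\ge p^{3p}$, the coefficient of $L$ is $p^2$, up to a factor of order $\log p$. For fixed $p$, a preparation of order $L$ tests also gives what [10] sought, for all these sets: a sampling density with vanishing coefficient of variation, and upper and lower bounds for Mills' ratio whose quotient tends to one.

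The closest earlier work is by Cornelissen, Apers and Gribling [8]. They found the exponent $\beta_p$ for the volume of a bounded convex body in fixed dimension; see also [13] for integrals of convex functions. Their bounds hold up to powers of the logarithms of $1/\varepsilon$ and of the ratio of outer to inner radius, and their constants may be exponential in $p$. We take from [8] the plan of bracketing a body and sampling between the brackets, and the use of caps for a lower bound. Here the logarithmic factors are removed, the constants are polynomial, and the effect of rarity is separated from that of accuracy. For fixed $p$, the number of other operations also has order (2). Our lower bound of order $p^2L$ complements the nearly quadratic bounds for volume in [19],[21], which have no factor corresponding to $L$.

Section 2 sets out the cost model and the results that we quote. Section 3 illustrates the method on the line. Section 4 gives the estimators and the theorems, and Section 5 completes the proofs.

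## 2 Notation and Preliminaries

The relative error of an estimator is $(E(\hat\theta-\theta)^2)^{1/2}/\theta$. For an unbiased estimator this is the coefficient of variation, $cv$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $B(x,s)$ for a closed Euclidean ball and $Q$ for $[-1,1]^p$. As in [10], a nonsingular covariance matrix is removed by a linear transformation, and Mills' ratio is

$$M(A)=\frac{\theta}{\phi_p(a)}=\int_Af(x)\,dx,\qquad f(x)=e^{-a'(x-a)-|x-a|^2/2}. \tag{3}$$

We rotate so that $a=re_1$. Convexity gives $a'(x-a)\ge0$ on $A$.

Throughout, $r\ge3$ and $0<\eta\le1/4$. The class $\mathcal A(p,r,\eta)$ consists of the closed convex sets $A$ with nearest point $a$, each supplied with a point $x_0$ such that

$$|x_0-a|\le 1/r,\qquad B(x_0,\eta/r)\subset A. \tag{4}$$

Shrinking an interior ball toward $a$ shows that every closed convex set with nonempty interior satisfies (4) for some $\eta$. One value of $\eta$ serves for all large dilates of a fixed set.

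A procedure knows $a$, $x_0$ and $\eta$, and may choose its tests adaptively and at random. An *operation* is an exact arithmetic step or elementary function evaluation, the generation of a uniform variate, or the evaluation or inversion of the one-dimensional integral in (6) below. The lower bounds charge for tests only.

We quote five results. In the first three, $K$ is a convex body with $B(0,1)\subset K\subset B(0,S)$, accessible through membership tests, and $0<\tau<1/2$.

**(F1)** ([9], Theorem 4.6.1 and the oracle reductions of Chapter 4; see [8], Theorem 2.2.) At a cost polynomial in $p$ and $\log S$, a deterministic algorithm finds an ellipsoid inside $K$ whose dilate about its center by $D=p(p+1)^2$ contains $K$.

**(F2)** ([14], Theorem 14.) Let $y$ be at distance at least 1 from $K$. With $O(p\log(pS/\tau))$ tests and polynomially many operations, one finds with probability at least $1-\tau$ a unit vector $v$ such that $v'x\le v'y+\tau$ on $K$.

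**(F3)** ([12].) At a cost polynomial in $p$, $S$ and $\log(1/\tau)$, one finds with probability at least $1-\tau$ affine coordinates in which the uniform law on $K$ has mean of length at most $0.05$ and covariance between $0.9I$ and $1.1I$. Also, with probability at least $3/4$, one can estimate $\operatorname{vol}K$ within a factor $1\pm s$, at a cost of $s^{-2}$ times a polynomial in $p$, $S$ and $\log(1/s)$.

**(F4)** ([11],[16].) If the uniform law on a convex body has mean 0 and covariance $I$, then the body lies in $B(0,p+1)$. Each one-dimensional marginal has density at most 1 and puts mass at least $1/e$ on each side of 0.

**(F5)** ([6].) If $F(u,s)$ is convex on $R^p\times R$ with values in $(0,\infty]$, and $q>0$, then $(\int F(u,s)^{-q-1}ds)^{-1/q}$ is convex in $u$.

## 3 The Univariate Case

When $p=1$, the set $A$ is an interval with left end $r$ and unknown right end. The substitution $x\mapsto\int_r^xf$ turns it into an interval of length $M(A)$, and $\eta/r\le M(A)\le1/r$.

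On the new scale, $n$ bisections give bounds $M^-\le M(A)\le M^+$ that differ by $2^{-n}/r$. If $X$ is uniform on $[M^-,M^+]$, one more test yields the unbiased estimator

$$\hat\theta=\phi_1(a)\{M^-+(M^+-M^-)I(X\le M(A))\},\qquad cv(\hat\theta)\le 2^{-n-1}/\eta. \tag{5}$$

Thus we flatten the density, bracket the set, and sample only between the brackets. In higher dimensions the flattening must preserve convexity, and we must first find the scales and orientation of the set.

## 4 The Multivariate Case

Let $p\ge2$. We flatten the density along each ray from $x_0$. For a unit vector $u$, put

$$\Psi(x_0+su)=\Big(p\int_0^st^{p-1}f(x_0+tu)\,dt\Big)^{1/p}u. \tag{6}$$

In polar coordinates one sees that $\Psi$ carries $f(x)dx$ to Lebesgue measure on its range. The convexity statement in the next lemma is due to Ball [2] and Bobkov [4], and our proof follows [7].

**Lemma 1:** *Let $f$ be positive and integrable, with $f^{-1/(p+1)}$ convex, and let $x_0$ be interior to the closed convex set $A$. Then the closure $K$ of $\Psi(A)$ is a convex body of volume $\int_Af$. Under (3) and (4), $\operatorname{vol}K=M(A)$ and*

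$$B(0,\eta/(5r))\subset K\subset B(0,2p)\cap\{x:|a'x|\le2p\}. \tag{7}$$

To test whether $x\in K$, we test whether $\Psi^{-1}(x)\in A$, and answer no if $x$ is outside the range of $\Psi$. The answer can be wrong only on the boundary of $K$, which affects nothing below.

The body $K$ may be very thin. The next two lemmas rescale it and then bracket it. Put $R=100p^4$.

**Lemma 2:** *Let a convex body $K$ contain a given ball of radius $\rho$ and have diameter at most $\kappa\rho$, with $\kappa$ given. A randomized procedure finds affine coordinates in which $Q\subset K\subset RQ$, and its output is always correct. In expectation it uses at most $Cp^2\log p\log\kappa+p^C$ tests and $p^C\log\kappa$ operations. For a body satisfying (7), $\log\kappa$ may be replaced by $L$.*

**Lemma 3:** *Let $K$ be convex with $Q\subset K\subset RQ$, and let $0<\delta\le1$. A deterministic procedure finds sets $K^-\subset K\subset K^+$ with*

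$$\operatorname{vol}(K^+\setminus K^-)\le\delta\operatorname{vol}K,$$

*and divides $K^-$ and $K^+\setminus K^-$ into simplices. It uses at most $(p^{C_1}/\delta)^{(p-1)/2}$ tests and operations, where $C_1$ is an absolute constant.*

The volumes of $K^\pm$ are therefore known exactly. Once an alias table of the simplices is built, a uniform point of $K^+$ or of $K^+\setminus K^-$ costs $p^C$ operations. We transform these sets back to the coordinates of Lemma 1.

**Proposition 1:** *Let $p\ge2$, $A\in\mathcal A(p,r,\eta)$ and $0<\delta\le1$. With at most $Cp^2(\log p)L+(p^C/\delta)^{(p-1)/2}$ expected tests, one finds numbers $M^\pm$ that always satisfy*

$$M^-\le M(A)\le M^+\le M^-+\delta M(A), \tag{8}$$

*and a sampling law for which a single draw gives an unbiased estimator of $\theta$ with $cv^2\le\delta$.*

To see this, take $M^\pm=\operatorname{vol}K^\pm$ and draw $X$ uniformly from $K^+$. The estimator $\phi_p(a)M^+I(X\in K)$ is unbiased, with $cv^2=M^+/M(A)-1$ given $K^+$. In the original space this is importance sampling from a density proportional to $\phi_p$ on $\Psi^{-1}(K^+)\supset A$, where a draw outside the range of $\Psi$ scores zero.

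For fixed $p$, the choice $\delta=L^{-2/(p-1)}$ costs $O(L)$ tests. It gives $cv\to0$ and $M^+/M^-\to1$ as $r\to\infty$, uniformly over the class.

For a prescribed accuracy it is better to imitate (5). With $X_1,\dots,X_n$ independent and uniform on $K^+\setminus K^-$, let

$$\hat\theta=\phi_p(a)\Big\{M^-+\frac{M^+-M^-}{n}\sum_{i=1}^nI(X_i\in K)\Big\}. \tag{9}$$

This is unbiased, with $cv^2\le\delta^2/(4n)$. When $\varepsilon\le\varepsilon_p=p^{-C_1(p+3)/4}$, we may take

$$\delta=p^{C_1}\varepsilon^{4/(p+3)},\qquad n=\lceil\delta^2/\varepsilon^2\rceil=\lceil p^{2C_1}\varepsilon^{-\beta_p}\rceil, \tag{10}$$

and the bound in Lemma 3 becomes $\varepsilon^{-\beta_p}$. This proves the next theorem for $\varepsilon\le\varepsilon_p$. Larger $\varepsilon$ are treated in the appendix.

**Theorem 1:** *Let $p\ge2$ and $0<\varepsilon\le1$. There is an estimator which, for every $A\in\mathcal A(p,r,\eta)$, is unbiased and has $cv\le\varepsilon$. Its expected number of tests is at most*

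$$Cp^2(\log p)L+p^C\varepsilon^{-\beta_p}, \tag{11}$$

*and its expected number of operations is at most $p^C(L+\varepsilon^{-\beta_p})$.*

Both terms are necessary, even for biased estimators.

**Theorem 2:** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $p\ge2$, and suppose that on every member of $\mathcal A(p,r,\eta)$ a procedure has relative error at most $\varepsilon\le\varepsilon_0$ and makes at most $n$ tests in expectation. Then*

*(i) $n\ge c\,\varepsilon^{-\beta_p}$;*

*(ii) $n\ge c\,pL\min\{p,\,L/\log p\}$, if $p\ge3$ and $r/\eta\ge16p^4$;*

*(iii) $n\ge cL$, if $p=2$.*

If $r/\eta<16p^4$, then $L\le C\log p$ and (i) suffices. So for all $\varepsilon\le\varepsilon_0$, the minimax number of tests lies between $p^{-C}$ and $p^C$ times (2). We have not determined the best power of $p$ in the second term of (11), nor whether the factor $\log p$ in the first is needed. The constants have not been tuned for numerical use.

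We now return to cones. If $A-a=\{(t,y):|y|\le t\}$, the sampling density of [10] gives $A$ a probability $\pi=O(r^{1-p})$. By the Cauchy–Schwarz inequality $cv^2\ge1/\pi-1$, which tends to infinity. Cones are nevertheless easier than general sets: in the exponent of $\varepsilon$ they save exactly one dimension.

**Theorem 3:** *Let $p\ge3$ and $r\ge p$, and restrict $\mathcal A(p,r,\eta)$ to sets for which $A-a$ is a cone. Then the bound (11) on the number of tests, and Theorem 2(i), both hold with $\beta_p$ replaced by $\beta_{p-1}=2(p-2)/(p+2)$.*

In particular, for $p\ge3$, no procedure with a bounded expected number of tests has vanishing relative error uniformly over cones.

**Example 1:** Fix $p$ and let the budget $n$ exceed a large multiple of $L$. The minimax squared relative error then has order $n^{-(p+3)/(p-1)}$. This is $n^{-5}$ in the plane and $n^{-3}$ in $R^3$, compared with $n^{-1}$ for averages of independent replicates.

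**Example 2:** The multivariate $t$ density with at least one degree of freedom satisfies the hypothesis of Lemma 1, as does every positive log-concave density. Proposition 1 and Theorem 1 extend to these densities, with $L$ replaced by $\log\kappa$ for any known $\rho$ and $\kappa$ as in Lemma 2.

## 5 Appendix

**Proof of Lemma 1:** Let $W=f^{-1/(p+1)}$ on $A$ and $W=\infty$ elsewhere. The gauge $\gamma$ of $\Psi(A)$ satisfies

$$\gamma(u)^{-p}=p\int_0^\infty t^{p-1}W(x_0+tu)^{-p-1}dt=p\int_0^\infty\{sW(x_0+u/s)\}^{-p-1}ds. \tag{12}$$

The function in braces is jointly convex, so $\gamma$ is convex by (F5). The set $K=\{\gamma\le1\}$ has interior and finite volume $\int_Af$, so it is bounded.

Under (3) and (4), $f\ge e^{-3}$ on $B(x_0,1/r)$. Hence $1/\gamma(u)\ge e^{-3/p}\eta/r\ge\eta/(5r)$ for unit $u$. For $x=x_0+tu\in A$ we have both

$$|x-a|^2/2\ge t-1\quad\text{and}\quad a'(x-a)=|a'(x-a)|\ge t|a'u|-1.$$

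Thus $\gamma(u)^{-p}\le e\,p!\max(1,|a'u|)^{-p}$. Since $(e\,p!)^{1/p}\le2p$, (7) follows. ∎

**Proof of Lemma 2:** Call a coordinate system *good* for a body if the body contains $B(0,1)$ and has diameter at most $R_0=100p^3$. Multiplying good coordinates by $\sqrt p$ gives the conclusion.

Let $z$ be the center of the given ball, and let $K_j=K\cap B(z,p^j\rho)$ for $0\le j\le\lceil\log\kappa/\log p\rceil$. The first of these bodies is a ball and the last is $K$. We have $K_{j-1}\subset K_j\subset z+p(K_{j-1}-z)$. So, in coordinates good for $K_{j-1}$, the body $K_j$ contains $B(0,1)$ and has diameter at most $pR_0$. We call these the old coordinates.

*One stage.* We use the centroid method of [3]. Start with the cube $P=pR_0Q\supset K_j$. Apply (F3) to $P$ to obtain new coordinates; this needs no tests, since $P$ is explicit. By (F4), $P$ has new diameter at most $4p$. As $P$ contains the old unit ball, the change of coordinates expands lengths by at most $2p$.

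Test whether the $2p$ points with new coordinates $\pm e_i/10$ lie in $2K_j$, where the dilation is about the old origin. If all do, $K_j$ contains a translate of the cross-polytope with vertices $\pm e_i/20$. Centering there and multiplying by $20\sqrt p$ gives good coordinates for $K_j$, in which $\pm\sqrt p\,e_i\in K_j$.

Otherwise some tested point $y$ is at old distance at least 1 from $K_j$, because $K_j+B(0,1)\subset2K_j$. Apply (F2) with $\tau\le1/(100p)$, intersect $P$ with the resulting half-space, and repeat. In the new coordinates the cut passes within $0.1+2p\tau+0.05\le0.17$ of the centroid of $P$. By (F4) it removes at least the fraction $1/e-0.17/\sqrt{0.9}>1/6$ of the volume.

Since $P$ always contains the old unit ball, there are $O(p\log p)$ cuts. A stage therefore takes $O(p^2\log^2p)$ tests and $p^C$ operations, with failure probability below any prescribed fixed power of $1/p$. We abort a stage that exceeds this budget.

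*Removing failures.* Let the integer $G\le p^C$ bound the cost of $2p$ tests and one use of (F1) with $S=2DR_0$. Run the stages in batches of $G$, each stage failing with probability at most $G^{-2}$.

After a batch ending at $K_j$, check that $\pm\sqrt p\,e_i\in K_j$, which certifies the unit ball. Then apply (F1) to $K_j\cap B(0,2DR_0)$, and accept if the outer ellipsoid has diameter less than $2DR_0$. On acceptance, the intersection lies in the open ball and so equals $K_j$ by convexity. The inner ellipsoid then supplies coordinates that are certainly good.

A batch without failures is accepted. A rejected or aborted batch is redone with (F1) at each stage, at cost at most $G^2$, and this happens with probability at most $1/G$. The expected extra cost is at most $2G$ per batch. Summing over the stages proves the stated bounds.

*Bodies satisfying (7).* For $p\ge3$, take $\kappa=20pr/\eta$. For $p=2$, put $\rho=\eta/(5r)$ and $w=1/\min\{\gamma(e_2),\gamma(-e_2)\}\in[\rho,4]$. Bisection over the exponents of the numbers $2^j\rho$ finds, with $O(L)$ tests, a sign and a number $w'\ge w/2$ such that $\pm w'e_2\in K$. For $x\in K$, (7) gives

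$$|x_2|/w\le\gamma(x_2e_2)\le\gamma(x)+\gamma(-x_1e_1)\le1+20/\eta.$$

After the two coordinates are divided by $\rho$ and $w'$, the body contains a known triangle of fixed size and has diameter at most $C/\eta$. We may now take $\kappa=C/\eta$. ∎

**Proof of Lemma 3:** Put $d=p-1$. We treat the cone over the face $x_1=1$ of $Q$; the other faces are alike. Let $h(v)=\gamma(1,v)$ for $v\in R^d$, where $\gamma$ is the gauge of $K$. Then $h$ is convex and 1-Lipschitz in the maximum norm, and $1/R\le h\le1$ on $[-1,1]^d$. For $t>0$, the point $(1,v)/t$ lies in $K$ exactly when $t\ge h(v)$. The Jacobian of this parametrization is $t^{-p-1}$.

*Local bounds.* For $b=1,1/2,1/4,\dots$, divide $[-1,1]^d$ into cells of side $b$. The *stencil* of a cell with center $z$ consists of $z$ and the points $z\pm db\,e_i$. Its convex hull contains the cell. It also contains the stencils of the $2^d$ subcells, which lie within $\ell_1$ distance $3db/4$ of $z$. Put

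$$\Delta_i=h(z+db\,e_i)+h(z-db\,e_i)-2h(z),\qquad\Delta=\max_i\Delta_i\le2db.$$

If $\xi$ is a subgradient at $z$, the convex function $h(v)-h(z)-\xi'(v-z)$ lies between 0 and $\Delta$ on the stencil, hence on its hull. The $i$th central difference quotient differs from $\xi_i$ by at most $\Delta/(2db)$. So the affine function with value $h(z)$ at $z$ and these quotients as slopes is within $3\Delta/2$ of $h$ on the hull.

We compute the stencil values only to within $b^2$. Let $\ell$ and $\tilde\Delta$ be the resulting versions of this affine function and of $\Delta$. Their errors are at most $2b^2$ on the hull and $4b^2$, respectively. With $\omega=\tfrac32\tilde\Delta+8b^2$, we get

$$|h-\ell|\le\omega\ \text{ on the hull},\qquad 2b^2\le\omega\le\tfrac32\Delta+14b^2. \tag{13}$$

Consider a cubical block of cells, of side $\lambda\le2$. Along a row in direction $i$, the sum of the $\Delta_i$ telescopes to at most $2d$ first differences, each of size at most $db$. The average of $\Delta_i$ over the block is therefore at most $2d^2b^2/\lambda$. Since $\Delta\le\sum_i\Delta_i$, the block average $\bar\omega$ of $\omega$ satisfies

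$$\bar\omega\le31d^3b^2/\lambda. \tag{14}$$

*Cost.* At $b=1$ each stencil value lies in $[0,p]$ and takes $O(\log p)$ bisections. In passing from $b$ to $b/2$, (13) already confines each new value to an interval of length $2\omega$, so $\lceil\log_2(4\omega/b^2)\rceil$ bisections suffice. By Jensen's inequality and (14) with $\lambda=2$, the average of this number is $O(\log p)$, whatever the value of $b$. Reaching level $b$ on all faces thus takes $O(p^2\log p\,(2/b)^d)$ tests.

*Volume.* Let $\lambda$ and the final $b$ be the largest powers of two with

$$\lambda\le\frac1{4pR},\qquad b\le\frac{\sqrt\delta}{300p^3R}.$$

Then $2\omega\le34db\le\lambda$. Over each cell define $K^-$ by $t\ge\ell+\omega$ and $K^+$ by $t\ge\ell-\omega$.

On a block of side $\lambda$, let $h_0\ge1/R\ge4p\lambda$ be the value of $h$ at the center. Throughout the block,

$$h\le h_0\Big(1+\frac1{8p}\Big),\qquad \ell-\omega\ge h_0\Big(1-\frac3{8p}\Big).$$

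The volume of $K$ over the block is $p^{-1}\int h^{-p}\ge\lambda^dh_0^{-p}/(2p)$. Between the brackets $t^{-p-1}\le2h_0^{-p-1}$, so the volume there is at most $4\lambda^d\bar\omega h_0^{-p-1}$. By (14), the ratio of the second volume to the first is at most

$$8pR\,\bar\omega\le1984\,p^5R^2b^2\le\delta.$$

Summing over blocks and faces gives the volume bound.

Over a cell, $K^-$ is a pyramid on a projective image of a $d$-cube, and $K^+\setminus K^-$ is a projective image of a $p$-cube. The standard triangulations divide them into $d!$ and $p!$ simplices. All the work is at most $p^{Cp}\delta^{-d/2}$, which has the stated form because $d\ge p/2$. ∎

**Proof of Theorem 1:** It remains to treat $\varepsilon>\varepsilon_p$. Condition on the output of Lemma 2, and let $V=\operatorname{vol}K$ in those coordinates. Put $J=\lceil\log_2(1/\varepsilon_p)\rceil=O(p\log p)$.

For $0\le j<J$, take the median of enough volume estimates from (F3), with $s=2^{-j-1}$, to make the failure probability at most $4^{-j-1}R^{-2p}$. Truncate it to $[2^p,(2R)^p]$ and call it $V_j$. Let $V_J$ be the unbiased estimator of $V$ given by (9) and (10) at accuracy $2^{-J}$. Each $V_j$ has relative error at most $2^{-j}$ and cost at most $p^C4^j$.

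We remove the bias by random selection of levels, as in [20]. Put

$$U=V_0+\sum_{j=1}^J4^jI_j\,(V_j-V'_{j-1}). \tag{15}$$

Here $V'_j$ is a copy of $V_j$, the variable $I_j$ is Bernoulli with mean $4^{-j}$, and all the variables are independent. A term is computed only if $I_j=1$.

Then $EU=EV_J=V$ and $\operatorname{var}U\le(1+9J)V^2$, and the expected cost is at most $p^C$. The average of $\lceil(1+9J)\varepsilon^{-2}\rceil$ copies has $cv\le\varepsilon$. Finally,

$$\varepsilon^{-2}=\varepsilon^{-\beta_p}\varepsilon^{-8/(p+3)}\le p^{2C_1}\varepsilon^{-\beta_p}.$$

Multiplication by $\phi_p(a)$ and by the known Jacobian of the change of coordinates gives the estimator of $\theta$. ∎

**Proof of Theorem 2(i):** We prove a slightly more general statement. Let $q\ge2$, and let $\mu$ be a probability measure on the unit ball of $R^q$ whose density varies by a factor at most $e^3$. Consider the closed convex subsets $S$ of this ball that contain $B(0,1/2)$ and $-e_1$. If $\mu(S)$ can be estimated with relative error $\varepsilon$ by at most $n$ expected tests, where $n\ge1$, then

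$$\varepsilon\ge c\,n^{-1/\beta_q}. \tag{16}$$

To deduce (i), take $q=p$, $x_0=a+e_1/r$ and $A=x_0+S/r$. For small $\varepsilon_0$, (16) with $n=1$ also excludes $n<1$.

Let $h=h_*n^{-2/(q-1)}$, where $h_*\le1/2$ is an absolute constant chosen below. Consider the caps $\{x\in B(0,1):u'x>1-h\}$, for unit vectors $u$ with $u_1\ge0$. Removing any of them leaves an admissible $S$.

Let $v$ be the fraction of the volume in one cap. Let $\sigma=P(U_1>1-h)$, for $U$ uniform on the sphere. Comparison with a hemisphere on the same base gives $\sigma\le(2h)^{(q-1)/2}$. Integration by slices gives

$$\frac v\sigma=\frac q{q-1}E(1-U_1^2\mid U_1>1-h)\ge\frac h3.$$

The inequality holds because $1-U_1^2\ge 1-U_1$ on the cap, and the density of $s=1-U_1$ on $(0,h)$ is $s^{-1/2}$ times an increasing function.

A given point lies in a random cap with probability at most $2\sigma$. By the uniform law of large numbers for half-spaces, for large $m$ there are $m$ caps such that no point lies in more than $N=3\sigma m\ge1$ of them. Remove each independently with probability $\pi_i$, where

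$$\pi_1=\frac1{2N},\qquad\pi_0=(1-\alpha)\pi_1,\qquad\alpha=\frac1{2\sqrt n}.$$

For a point in $k\le N$ caps, the two survival probabilities differ by at least $k\alpha\pi_1/2$. Each cap has measure between $e^{-3}v$ and $e^3v$, and $m\pi_1=1/(6\sigma)$. Using the Efron–Stein inequality for the variance, we obtain

$$E_0\mu(S)-E_1\mu(S)\ge g:=\frac{e^{-3}\alpha v}{12\sigma},\qquad\operatorname{var}_i\mu(S)\le\frac{e^6v^2}{6\sigma}.$$

The variance divided by $g^2$ is at most $Cn\sigma\le C\sqrt{h_*}$. Choose $h_*$ so that $\mu(S)$ is within $g/4$ of its mean with probability at least $0.9$. If $\varepsilon\le g/20$, Chebyshev's inequality shows that the procedure distinguishes $\pi_0$ from $\pi_1$ with both error probabilities at most $0.14$. The two laws of its output are then at total variation distance at least $0.72$.

On the other hand, a test can be answered by revealing the status of at most $N$ caps. By the chain rule, the Kullback–Leibler divergence between the two laws of the output is at most

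$$nN\frac{(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\le n\alpha^2=\frac14.$$

Pinsker's inequality bounds the distance by $0.36$, a contradiction. Hence $\varepsilon>g/20\ge c\,h/\sqrt n$, which is (16). ∎

**Proof of Theorem 2(ii):** We confine the set to a thin neighborhood of an unknown subspace. A chain of hidden constraints, in the spirit of [18], forces the procedure to find many independent directions in that subspace. Each direction costs on the order of $pL$ tests.

Put $\kappa=r/\eta$, $\sigma=\kappa^{-1/2}$, $\Gamma=50p^2$, and

$$m=\min\Big\{\Big\lfloor\frac{p-1}2\Big\rfloor,\Big\lceil\frac L{4\log\Gamma}\Big\rceil\Big\},\qquad k=p-1-m,\qquad s_j=\sigma\Gamma^{j-1}.$$

Then $s_m\le\kappa^{-1/4}<1/4$. Let $g_1,\dots,g_{m-1}$ be uniform unit vectors in $R^m$, and let $H$ be a $k\times m$ matrix with entries uniform on $[-1/p,1/p]$, all independent. For $b\in\{1/4,1\}$, let $A_b$ consist of the points $a+(t,y,z)$, with $y\in R^m$ and $z\in R^k$, such that

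$$0\le t\le 2/r,\qquad|z-Hy|_\infty\le2/\kappa, \tag{17}$$

$$|y|\le b,\qquad|g_i'y|\le s_i\quad(1\le i<m). \tag{18}$$

Both sets satisfy (4) with $x_0=a+e_1/r$. On both, $|z|\le1$, and so $e^{-4}\le f\le1$.

Let $v$ be a unit vector orthogonal to all the $g_i$. The translate of $A_{1/4}$ by $\frac34(0,v,Hv)$ lies in $A_1\setminus A_{1/4}$, so $M(A_1)\ge(1+e^{-4})M(A_{1/4})$. Run the procedure on both sets with the same random numbers. If $\varepsilon_0$ is small, the outputs differ with probability at least $0.9$.

*A simulated run.* Call a tested point *close* if it satisfies (17). Start with $E_0=\{0\}\subset R^m$. When the current subspace is $E_j$, call a close point *new* if its $y$ is at distance more than $\sigma$ from $E_j$, and then set $E_{j+1}=E_j+\operatorname{span}(y)$. Stop at the $m$th new point.

Until then, answer yes exactly when the point is close and $|g_i'y|\le s_i$ for all $i\le j$. Here $j$ is the number of new points so far, including the present one. In this run $E_j$ is chosen without reference to $g_j,g_{j+1},\dots$.

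We claim that with probability at least $0.9$, for every $j<m$ that is reached,

$$P_j:=\{y\in E_j:|g_i'y|\le2s_i\text{ for }i\le j\}\subset B(0,s_{j+1}-\sigma). \tag{19}$$

This is trivial for $j=0$. Suppose it holds for $j-1$. Then $g_1,\dots,g_{j-1}$ have no common null vector in $E_{j-1}$ other than 0. Their common null space in $E_j$ is therefore spanned by a unit vector $v_j\notin E_{j-1}$.

The vector $g_j$ is independent of $v_j$. So $|g_j'v_j|\ge5/\Gamma$, except with probability at most $5\sqrt m/\Gamma$, and these exceptional probabilities sum to less than $0.1$.

Outside the exceptions, write $y\in P_j$ as $\lambda v_j+\bar y$ with $\bar y\in E_{j-1}$. Then $\bar y\in P_{j-1}$, so $|\bar y|\le s_j$, and the $j$th constraint gives $5|\lambda|/\Gamma\le3s_j$. Hence $|y|\le\frac45s_{j+1}\le s_{j+1}-\sigma$, proving (19).

When (19) holds, every simulated answer is correct for both sets. This is clear for the answer no. For the answer yes, the projection of $y$ on $E_j$ lies in $P_j$, so $|y|\le s_{j+1}$ and all of (18) holds.

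The two true runs thus coincide with the simulated run until its $m$th new point. The run on $A_1$ makes at most $2n$ tests with probability at least $1/2$. It follows that, with probability at least $0.3$, the simulated run finds $m$ new points within $2n$ tests.

*Counting.* Fix the $g_i$ and the random numbers of the procedure. The first $\lfloor2n\rfloor$ steps of the simulated run are determined by which tests are close, and there are at most $4^n$ such patterns.

For a pattern with $m$ new points $(t_j,y_j,z_j)$, we have $|\det(y_1,\dots,y_m)|\ge\sigma^m$. By (17), each row of $H$ is confined to a set of volume at most $(4/(\kappa\sigma))^m=(4\sigma)^m$. This set has probability at most $(2p\sigma)^m\le\kappa^{-m/4}$. The $k$ rows are independent, so

$$0.3\le4^n\kappa^{-mk/4}.$$

Since $\kappa^{1/4}\ge6$, this gives $n\ge c\,mkL$. Finally, $k\ge(p-1)/2$ and $m\ge c\min\{p,L/\log p\}$. ∎

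**Proof of Theorem 2(iii):** First take $x_0=a+e_1/r$ and the rectangles $a+[0,2/r]\times[-4^j/r,4^j/r]$ with $1\le4^j\le r$. Successive probabilities have ratio at least $4e^{-1/2}>2$. For each $j$, the procedure therefore identifies $j$ within $2n$ tests with probability at least $0.4$. With its random numbers fixed, it can do so for at most $4^n$ values of $j$. Hence $4^n\ge0.4\log_4r$.

Next take $x_0=a+\eta e_1/r$, let $H$ be uniform on $[-1,1]$, and put

$$A_b=a+r^{-1}\{(y,z):0\le y\le b,\ |z-Hy|\le3\eta\},\qquad b\in\{1/2,1\}.$$

These sets satisfy (4), and $M(A_1)\ge(1+e^{-2})M(A_{1/2})$. So with probability at least $0.4$, the run on $A_1$ tests a point of $A_1\setminus A_{1/2}$ within $2n$ tests. With the random numbers fixed, at most $4^n$ points can be tested so early, and each lies in that set with probability at most $6\eta$. Hence $4^n\ge1/(15\eta)$.

Together these give $n\ge cL-C$. Since (i) gives $n\ge c$, the additive constant can be absorbed. ∎

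**Proof of Theorem 3:** Put $S=\{y\in R^{p-1}:a+(1,y)\in A\}$. Then

$$M(A)=\int_Sw(y)\,dy,\qquad w(y)=\int_0^\infty t^{p-1}e^{-rt-t^2\zeta^2/2}dt,\qquad\zeta=(1+|y|^2)^{1/2}.$$

The calculation (12) shows that $w^{-1/p}$ is convex. Restricting the integral to $t\le1/(r\zeta)$ for a lower bound, and using $t^2\zeta^2/2\ge t\zeta-1/2$ for an upper bound, we get

$$e^{-2}p^{-1}(r\zeta)^{-p}\le w(y)\le p!\,\zeta^{-p}.$$

By (4), $S$ contains a known ball $B(y_0,\eta)$ with $|y_0|\le1/\eta$. Lemma 1 therefore applies to $w$, $S$ and $y_0$ in dimension $p-1$.

On this ball $\zeta\le2/\eta$, and at distance $s$ from $y_0$ we have $\zeta\ge\eta(1+s)/3$. Substitution in (12), in dimension $p-1$, shows that the radial function of the resulting body lies between $(pr/\eta)^{-C}$ and $(pr/\eta)^C$. The proof of Theorem 1 applies to this body and gives the upper bound.

For the lower bound, let $A-a$ be the cone over $\{1\}\times S$, with $S$ as in (16) and $q=p-1$. It satisfies (4) with $x_0=a+e_1/r$, and a test of $A$ can be answered by at most one test of $S$.

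The law with density proportional to $t^{p-1}e^{-rt-t^2/2}$ is stochastically smaller than the gamma law with shape $p$ and rate $r$. Jensen's inequality therefore gives, for $|y|\le1$,

$$1\ge w(y)/w(0)\ge e^{-p(p+1)/(2r^2)}\ge e^{-1}.$$

Thus (16) applies with $\mu$ proportional to $w$. ∎

## References

[1] Ahn, D. and Zheng, L. (2023) Conditional Importance Sampling for Convex Rare-Event Sets. *Proc. Winter Simulation Conference.*

[2] Ball, K. (1988) Logarithmically Concave Functions and Sections of Convex Sets in $R^n$. *Studia Math.* **88**, 69-84.

[3] Bertsimas, D. and Vempala, S. (2004) Solving Convex Programs by Random Walks. *J. ACM* **51**, 540-556.

[4] Bobkov, S. (2010) Convex Bodies and Norms Associated to Convex Measures. *Probab. Theory Related Fields* **147**, 303-332.

[5] Botev, Z. (2017) The Normal Law under Linear Restrictions: Simulation and Estimation via Minimax Tilting. *J. Roy. Statist. Soc. B* **79**, 125-148.

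[6] Brascamp, H. and Lieb, E. (1976) On Extensions of the Brunn-Minkowski and Prékopa-Leindler Theorems. *J. Funct. Anal.* **22**, 366-389.

[7] Cordero-Erausquin, D., Fradelizi, M., Paouris, G. and Pivovarov, P. (2015) Volume of the Polar of Random Sets and Shadow Systems. *Math. Ann.* **362**, 1305-1325.

[8] Cornelissen, A., Apers, S. and Gribling, S. (2025) How to Compute the Volume in Low Dimension? arXiv:2503.02207.

[9] Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization.* Springer. Berlin.

[10] Iyengar, S. (1991) Importance Sampling for Tail Probabilities. Stanford University Department of Statistics Tech. Report 440.

[11] Kannan, R., Lovász, L. and Simonovits, M. (1995) Isoperimetric Problems for Convex Bodies and a Localization Lemma. *Discrete Comput. Geom.* **13**, 541-559.

[12] Kannan, R., Lovász, L. and Simonovits, M. (1997) Random Walks and an $O^*(n^5)$ Volume Algorithm for Convex Bodies. *Random Structures Algorithms* **11**, 1-50.

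[13] Katscher, C., Novak, E. and Petras, K. (1996) Quadrature Formulas for Multivariate Convex Functions. *J. Complexity* **12**, 5-16.

[14] Lee, Y.T., Sidford, A. and Vempala, S. (2018) Efficient Convex Optimization with Membership Oracles. *Proc. Conference on Learning Theory.* arXiv:1706.07357.

[15] Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026) Beyond Exponential Tilting: Sharp Asymptotics and Improved Importance Sampling for Rare Events. arXiv:2610.27434.

[16] Lovász, L. and Vempala, S. (2007) The Geometry of Logconcave Functions and Sampling Algorithms. *Random Structures Algorithms* **30**, 307-358.

[17] Nagaraj, K., Xu, J., Pasupathy, R. and Ghosh, S. (2016) Efficient Estimation in the Tails of Gaussian Copulas. arXiv:1607.01375.

[18] Nemirovski, A. (1994) On Parallel Complexity of Nonsmooth Convex Optimization. *J. Complexity* **10**, 451-463.

[19] Rademacher, L. and Vempala, S. (2008) Dispersion of Mass and the Complexity of Randomized Geometric Algorithms. *Adv. Math.* **219**, 1037-1069.

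[20] Rhee, C.-H. and Glynn, P. (2015) Unbiased Estimation with Square Root Convergence for SDE Models. *Oper. Res.* **63**, 1026-1043.

[21] Vempala, S. (2026) A Nearly Quadratic Lower Bound for Linear Optimization over Convex Bodies in the Membership Oracle Model. arXiv:2609.30215.

[22] Wang, Q., Katsevich, A. and Tong, S. (2026) Geometry-Informed Importance Sampling for Rare Events. arXiv:2610.27442.

**Key words:** Importance sampling, convex sets, Mills' ratio, membership tests, minimax cost.

**Abstract:** We estimate the standard normal probability of a closed convex set in $R^p$ at distance $r\ge3$ from the origin. We are given its nearest point, a nearby interior ball of radius $\eta/r$ with $\eta\le1/4$, and membership tests. For fixed $p\ge3$ and small $\varepsilon$, the minimax expected number of tests for relative error $\varepsilon$ has order $\log(r/\eta)+\varepsilon^{-2(p-1)/(p+3)}$. For $p=2$, $\log r$ is replaced by $\log\log r$. An unbiased estimator attains this order, with constants polynomial in $p$. The construction also gives arbitrarily close two-sided bounds for Mills' ratio and, for $p\ge3$ and $r\ge p$, the sharp exponent of $\varepsilon$ for cones.
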